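# When the two similarities of a directed graph agree: a sharp threshold for being undirected

Claude

*Autonomous unpublished manuscript*

## Abstract

A directed graph carries two similarity matrices, which count common offspring and common parents. The co-clustering algorithm DI-SIM finds asymmetries by comparing degree-normalized versions of them. The two matrices are equal when the graph is undirected. We ask about the converse for sparse graphs: if they are equal, is the graph typically undirected?

The answer changes at average degree $\frac12\log n$. For average degrees from just above one up to a small power of $n$, almost every graph with equal similarities is a disjoint union of an undirected graph and directed cycles. Above the threshold the cycles disappear. Below it they absorb a positive fraction of the nodes, and at bounded average degree almost all of them. We find this fraction and the limiting probability of being undirected throughout the critical window. If instead the degrees are prescribed and none is below 11, equal similarities almost surely force the graph to be undirected, even at bounded degree.

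## Introduction

Two nodes of a directed network can be alike in two ways. In a citation network, two articles may cite the same sources (Kessler, 1963), or they may be cited by the same later work (Small, 1973). If $A$ is the adjacency matrix, these similarities are $AA^T$ and $A^TA$. Rohe, Qin and Yu (2012) built the spectral algorithm DI-SIM on this pair. It clusters the nodes once with each similarity, and reads a disagreement between the two partitions as an asymmetry of the network.

This raises the question of what such a comparison can miss. Every undirected graph has equal similarities, but so do many graphs in which no edge is reciprocated. Are those graphs rare exceptions, or are they the majority?

A matrix with $AA^T=A^TA$ is called normal, and earlier counts of normal matrices concern the dense case. Deneanu and Vu (2019) conjectured that there are $2^{(1/2+o(1))n^2}$ normal sign matrices, which is the growth rate of the symmetric ones. Ferber, Jain and Zhao (2022) improved their upper bound, and Young (2026) proved the conjecture, for zero-one matrices as well. DI-SIM, however, is designed for sparse graphs. There these bounds say nothing, because they exceed the number of all graphs with $o(n^2)$ edges. We know of no earlier treatment of the sparse question.

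This paper makes three contributions. First, it determines the structure of a typical sparse graph with equal similarities, and hence the number of such graphs up to a factor $1+o(1)$. No bound on the maximum degree is needed. Second, it locates a phase transition and computes its critical window. In particular, the analogue of the Deneanu–Vu conjecture fails at bounded average degree, already in the leading term of the exponent. Third, it shows that the failure disappears when the degrees are prescribed and weakly connected nodes are excluded. The results hold for the raw counts. For graphs whose in-degrees equal their out-degrees, they also hold for the regularized Laplacian of DI-SIM, whatever the regularization parameter.

## 1 The two similarities

### 1.1 Definitions

Graphs are directed, have node set $\{1,\dots,n\}$, and have no loops. If $A_{ij}=1$, we write $i\to j$ and call $i$ a *parent* of $j$ and $j$ an *offspring* of $i$. The edge has *tail* $i$ and *head* $j$.

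An edge is *one-way* if its reverse is absent. Otherwise it belongs to a *mutual pair*, which counts as two edges. The mutual pairs form an undirected graph $U$, the *mutual graph*. A node is *asymmetric* if it meets a one-way edge, and *symmetric* otherwise.

Let $O$ and $P$ be the diagonal matrices of out-degrees and in-degrees. For $\tau\ge0$, DI-SIM uses
$$L=(O+\tau I)^{-1/2}A\,(P+\tau I)^{-1/2},$$
where $L_{ij}=0$ whenever $A_{ij}=0$.

**Definition 1.** A graph is **$\tau$-normal** if $O=P$ and $LL^T=L^TL$. It is **$\infty$-normal** if $AA^T=A^TA$.

When $\tau=\infty$, comparing diagonals shows that $O=P$ holds automatically. In all cases we write $d_j$ for the common in- and out-degree of node $j$.

Suppose that a graph is $\tau$-normal and that $L$ has a gap after its $K$th singular value. Then the top $K$ left and right singular vectors span the same space. The two $k$-means problems of DI-SIM therefore differ only by an orthogonal transformation. Thus neither the degrees nor the two optimal clusterings show that the graph is directed.

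**Definition 2.** A **cycle component** is a connected component that is a directed cycle of length at least three. A graph is **elementary** if all of its one-way edges lie in cycle components.

An elementary graph is the disjoint union of an undirected graph and some directed cycles. It is $\tau$-normal for every $\tau$.

### 1.2 Stars and the core

The *out-star* of $j$ is its set of offspring, with indicator vector $r_j$. Its *in-star* is its set of parents, with indicator vector $c_j$. Stars of different nodes or of different kinds are regarded as different, even if they have the same members.

Put $\omega_j=1/(d_j+\tau)$, or $\omega_j=1$ if $\tau=\infty$. A graph with $O=P$ is $\tau$-normal exactly when
$$\sum_j\omega_j\,r_jr_j^T=\sum_j\omega_j\,c_jc_j^T, \tag{1}$$
where the sums run over nodes of positive degree. In particular, two nodes have a common parent if and only if they have a common offspring.

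Let $D$ be the set of asymmetric nodes. The *core* is the graph formed by the edges that meet $D$.

**Lemma 1.1.** *In a $\tau$-normal graph:*

1. *The core is $\tau$-normal.*
2. *A symmetric node with a neighbor in $D$ has at least two neighbors in $D$.*
3. *A one-way edge whose ends both have degree one lies in a cycle component.*

*Proof.* A symmetric node contributes the same term to both sides of (1). So (1) is equivalent to the same identity summed over $D$ only. The stars and degrees of the nodes in $D$ are unchanged in the core, which proves the first claim.

Let $y\notin D$ be a neighbor of $j\in D$. Since in-degree equals out-degree, there is a one-way edge $j\to t$. Entry $(y,t)$ of the identity over $D$ gives a common offspring $z\in D$ of $y$ and $t$. As $t\to j$ is absent, $z\ne j$. This proves the second claim.

Finally, let $j\to y$ with $d_j=d_y=1$, and let $z$ be the offspring of $y$. A second parent of $z$ would share a parent with $y$. That parent would be $j$, which is impossible. So $d_z=1$. Repeating the argument, we pass through nodes of degree one until we return to $j$. ∎

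## 2 Directed graphs that look undirected

Many $\tau$-normal graphs are not elementary. Each of the following satisfies (1) for every $\tau$.

- *Circulants.* Take any Cayley digraph of an abelian group.
- *Cycles on twins.* In an undirected graph, take three or more nodes with the same neighborhood, and add a directed cycle through them.
- *Necklaces of hubs.* Take nodes $h_1,\dots,h_r$, with $r\ge 2$, and disjoint sets $S_1,\dots,S_r$ of further nodes, all of one size. Include all edges $h_i\to S_i\to h_{i+1}$, with indices read modulo $r$.
- *Twisted doubles.* Take an undirected bipartite graph with sides $X$ and $Y$, and two copies of each side. Copy its edges along each arrow of $X_1\to Y_1\to X_2\to Y_2\to X_1$.

The last construction turns an arbitrary bipartite graph into a $\tau$-normal graph without mutual pairs. So no short list describes all $\tau$-normal graphs, and we turn to the typical one.

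## 3 The typical graph with equal similarities

### 3.1 A given number of edges

Draw a graph uniformly from the $\tau$-normal graphs with $n$ nodes and $m$ edges. Equivalently, take the loopless Stochastic co-Blockmodel with one block, and condition on the edge count and on $\tau$-normality. We take $m$ even, since otherwise there is no undirected graph. Define
$$\Phi(\rho)=\frac{(1-\rho^2)\,e^{\rho^2/2}}{\cosh\rho-\rho\sinh\rho}\quad\text{for }0\le\rho<1,\qquad \Phi(\rho)=0\quad\text{for }\rho\ge1 .$$

**Theorem 3.1.** *There is an absolute constant $\epsilon>0$ such that the following holds for each fixed $\delta>0$. Let $m$ be even with $(1+\delta)n\le m\le n^{1+\epsilon}$, and let $\tau\in[0,\infty]$ depend on $n$ in any way. Let $A$ be uniform among the $\tau$-normal graphs with $n$ nodes and $m$ edges. Then, as $n\to\infty$:*

*(a) $A$ is elementary with probability $1-O(n^{-\epsilon})$.*

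*(b) $\mathbb P(A=A^T)=\Phi\big(\sqrt m\,e^{-m/n}\big)+o(1)$.*

*(c) The number of symmetric nodes is*
$$(1+o_p(1))\,\min\Big\{n,\ \frac{2(m-n)}{\log n}\Big\}.$$

All remaining proofs are in the supplementary materials.

To read the theorem, write $d=m/n$ for the average degree and set
$$d_c=\tfrac12\log n+\tfrac12\log\log n-\tfrac12\log2 .$$
If $d=d_c+t$ with $t$ fixed, the probability of being undirected tends to $\Phi(e^{-t})$. This limit is zero for $t\le0$, is positive for $t>0$, and tends to one as $t\to\infty$. If $d=c\log n$ with $0<c<1/2$, then a fraction $1-2c+o_p(1)$ of the nodes lie on directed cycles. If $d$ is bounded, all but $O_p(n/\log n)$ of them do.

**Corollary 3.1.** *Fix $d>1$ and let $m=dn+O(1)$ be even. There are $n^{(d+1)n/2+o(n)}$ $\tau$-normal graphs with $m$ edges. Only $n^{dn/2+o(n)}$ of them are undirected.*

### 3.2 Given degrees

The cycles in Theorem 3.1 consist of nodes of degree one. The next result fixes the degrees, which may be heterogeneous, and excludes very small ones.

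**Theorem 3.2.** *There is an absolute constant $\epsilon>0$ such that the following holds. Let $11\le d_j\le n^\epsilon$ for all $j$, with $\sum_jd_j$ even, and let $\tau\in[0,\infty]$. A uniformly random $\tau$-normal graph with these degrees is undirected with probability $1-O(n^{-\epsilon})$.*

### 3.3 Why the threshold is there

The following heuristic guides the proofs. A mutual pair uses two edges and can be attached to a node in about $n$ ways. So undirected graphs offer about $\sqrt n$ choices per edge. Directed cycles offer about $n$ choices per edge, but they hold only one edge per node. Moving a node onto a cycle therefore gains a factor of about $\sqrt n$. It also loses a factor $e^{-d}$, because the undirected part must avoid that node.

The work lies in showing that nothing else competes. Identity (1) completes any two edges with a common tail to a cycle of length four, and the last edge of a short cycle is cheap to describe. Revealing the edges in random order turns this into a bound that directed cycles attain and other configurations miss. Nodes of large degree spoil the argument, because many short paths run through them. They are treated first, by a separate use of (1).

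## 4 Discussion

### 4.1 Related work

Besides the dense counts cited in the introduction, there is algebraic work on normal digraphs, such as that of Lyubshin and Savchenko (2009) on Cayley digraphs. Kirkland (2018) studied distinct zero-one matrices that share both Gram matrices. A nonsymmetric normal matrix forms such a pair with its transpose. Balister, Kronenberg, Scott and Tamitegama (2024) showed that a random matrix is determined by its multisets of rows and columns once the average degree passes $\frac12\log n$. Their threshold concerns an unconditioned random matrix, whereas Theorem 3.1 conditions on an event of superexponentially small probability.

Theorem 3.1 resembles results on sparse members of a constrained class, such as the threshold above which almost all triangle-free graphs are bipartite (Osthus, Prömel and Taraz, 2003). The appearance of cycles at $d_c$ parallels Bose–Einstein condensation in random permutations (Betz and Ueltschi, 2009). Counting by revealing an object in random order is an idea of Radhakrishnan (1997), developed by Linial and Luria (2013).

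### 4.2 Conclusion

For a typical sparse graph, agreement of the two similarities certifies that every edge outside the cycle components is reciprocated. Whether cycle components occur is decided by the single quantity $\sqrt m\,e^{-m/n}$.

The results have limits. They concern exact agreement and the uniform distribution. The constant $\epsilon$ is very small, and denser graphs are not treated. The number 11 is what the proof gives and is not claimed to be optimal. For finite $\tau$, equality of in- and out-degrees is an assumption.

## References

Balister, P., Kronenberg, G., Scott, A. and Tamitegama, Y. (2024). Reconstruction of shredded random matrices. arXiv:2401.05058.

Betz, V. and Ueltschi, D. (2009). Spatial random permutations and infinite cycles. *Communications in Mathematical Physics*, 285.

Deneanu, A. and Vu, V. (2019). Random matrices: probability of normality. *Advances in Mathematics*. arXiv:1711.02842.

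Ferber, A., Jain, V. and Zhao, Y. (2022). On the number of Hadamard matrices via anti-concentration. *Combinatorics, Probability and Computing*. arXiv:1808.07222.

Kessler, M. M. (1963). Bibliographic coupling between scientific papers. *American Documentation*, 14.

Kirkland, S. (2018). Two-mode networks exhibiting data loss. *Journal of Complex Networks*, 6.

Linial, N. and Luria, Z. (2013). An upper bound on the number of Steiner triple systems. *Random Structures and Algorithms*, 43.

Lyubshin, D. S. and Savchenko, S. V. (2009). Cayley digraphs with normal adjacency matrices. *Discrete Mathematics*, 309.

McKay, B. D. (1985). Asymptotics for symmetric 0-1 matrices with prescribed row sums. *Ars Combinatoria*, 19A.

Osthus, D., Prömel, H. J. and Taraz, A. (2003). For which densities are random triangle-free graphs almost surely bipartite? *Combinatorica*, 23.

Radhakrishnan, J. (1997). An entropy proof of Bregman's theorem. *Journal of Combinatorial Theory, Series A*, 77.

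Rohe, K., Qin, T. and Yu, B. (2012). Co-clustering for directed graphs: the Stochastic co-Blockmodel and spectral algorithm Di-Sim. arXiv:1204.2296.

Small, H. (1973). Co-citation in the scientific literature. *Journal of the American Society for Information Science*, 24.

Young, C. (2026). Sharp exponential asymptotics for normal sign matrices. arXiv:2607.15294.

---

# Supplementary materials

Logarithms are natural, and $n$ is large. The letter $C$ denotes a constant that may change from line to line and never depends on $\tau$. In Sections B and C it may depend on $\delta$. Constants implied by $O(\epsilon)$ are absolute. We often use
$$1/j!\le e^{t}\,t^{-j}\qquad(t>0). \tag{2}$$

## A Describing the one-way edges

**Lemma A.1.** *There are absolute constants $C$ and $M_0$ with the following property. Let $M\ge M_0$, let $U$ be an undirected graph, and let $D$ be a set of $v$ nodes. Let $\mathcal N$ count the $\tau$-normal graphs that have at most $M$ edges, no cycle component, mutual graph $U$, asymmetric set $D$, and $b$ one-way edges.*

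*Let $w$ be the number of nodes of $D$ whose degree in $U$ is at most $\ell=30000$. Let $h$ be the sum of those degrees in $U$ that exceed $M^{1/200}/2$. Then*
$$\mathcal N\le C^{b+h}M^{(b+v)/2}, \tag{3}$$
$$\mathcal N\le C^{b+h}M^{(b+w)/2-b/10^4+h/10^3}. \tag{4}$$
*Among these graphs, the number in which all degrees are at most $\Delta_*$ and all nodes of $D$ have degree at least 11 is at most*
$$(C\Delta_*^4)^b\,M^{b/2-b/220}. \tag{5}$$

*Proof.* At most $2^b$ degree sequences are consistent with $U$, $D$ and $b$. Fix one, and discard the nodes of degree zero. At most $M$ nodes remain.

We describe the graph to a decoder who knows $U$ and the degrees. A description is a sequence of choices, each from a list that the decoder can compute from the earlier choices. Its *cost* is the product of the lengths of the lists. Uniformly random choices produce a given description with probability $1/\text{cost}$. Hence the number of graphs is at most the largest cost. By (2), a subset of size $c\le s$ of a known set of size at most $S$ can be described, together with its size, at cost
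$$(s+1)S^c/c!\le e^{2s}(S/s)^c. \tag{6}$$

Put $\Delta=M^{1/200}$. Call a node a *hub* if its degree exceeds $\Delta$, and *low* otherwise. Let $H$ be the sum of the degrees of the hubs. The sizes of the stars of hubs add up to $2H$.

**Step 1: anchors.** In each star of a hub, select $q=\lceil\log^2M\rceil$ members of smallest degree. Sample every node independently with probability $1/\log M$. A given selection is missed with probability at most $1/M$, and there are at most $2M/\Delta$ selections. The expected number of one-way edges meeting the sample is at most $2b/\log M$. So some sample meets every selection and at most $4b/\log M$ one-way edges.

Choose a sampled node in each selection as the *anchor* of that star. List each selection, anchor first, at cost $M^q\le e^\Delta$. Then list all one-way edges that meet an anchor. The total cost is at most $C^{b+H}$. The decoder now knows which stars contain each anchor.

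**Step 2: the stars of hubs.** Complete these stars in order of nonincreasing size. Consider a star $\sigma$ of size $s$ whose anchor $y_0$ has degree $\kappa$. All larger stars are known. The unknown members of $\sigma$ have degree at least $\kappa$, so they lie in a known set of size at most $M/\kappa$.

If $\kappa\ge\sqrt{M/s}$, list them directly. By (6), listing $c$ members costs at most $e^{2s}(M/s)^{c/2}$.

Suppose now that $\kappa<\sqrt{M/s}$. Row $y_0$ of (1) reads
$$\sum_{\pi\ni y_0}\pm\,\omega_\pi\mathbf 1_\pi=0 .$$
The sum runs over the $\kappa$ out-stars and the $\kappa$ in-stars that contain $y_0$. The sign records the kind of star, and $\omega_\pi$ is the weight of the node whose star is $\pi$.

The stars larger than $s$ contribute a known vector $\xi$. Let $B$ consist of the support of $\xi$ and the known members of the other stars in the sum. Since the sum vanishes, $B$ lies in the union of those other stars. So $B$ is known and $|B|\le2\kappa s$. List the $c$ unknown members of $\sigma$ that lie in $B$, at cost
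$$e^{2s}(2\kappa)^c\le C^s(M/s)^{c/2}.$$

Let $y\notin B$ be one of the remaining $c'$ unknown members. Then $\xi(y)=0$. So the term of $\sigma$ at $y$ is offset by a star $\pi\ni y_0$ of the opposite kind that has size at most $s$ and contains $y$. This membership is not yet known, because $y\notin B$. The pair $(y,\pi)$ lies in a known set of size at most $(M/\kappa)\kappa=M$. List one such pair for each $y$, at cost $e^{2s}(M/s)^{c'}$.

Each pair reveals two new edges. If $\sigma$ is the out-star of $j$, they have the form $j\to y$ and $y\to z$. The edges of the second form have distinct tails, all different from $j$. So $c+2c'$ distinct edges are revealed in all. The same holds for an in-star, with heads in place of tails.

Let $b_1$ be the number of one-way edges revealed in Steps 1 and 2. These include all one-way edges that meet a hub. Since $s>\Delta$ throughout, the cost so far is at most
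$$C^{b+H}(M/\Delta)^{b_1/2}. \tag{7}$$

**Step 3: edges between low nodes.** The decoder now knows the matrix
$$\Xi=\sum_{j\text{ hub}}\omega_j\,(r_jr_j^T-c_jc_j^T).$$
Say that two distinct low nodes are *linked*, written $y\sim y'$, if $\Xi_{yy'}\neq0$. By (1), $-\Xi$ is the same sum taken over low nodes. This has two consequences.

- A low node has at most $2\Delta^2$ links.
- Two distinct unlinked low nodes have a low common parent if and only if they have a low common offspring.

For a low node $j$, let $\alpha_j$ and $\beta_j$ be its numbers of low offspring and low parents. The decoder knows both.

Let $e=(j\to y)$ be an edge that is still unknown. It is one-way and both its ends are low. For each low offspring $y'\ne y$ of $j$, fix an *out-route* from $j$ to $y$, of the form
$$j\to y'\sim y\qquad\text{or}\qquad j\to y'\to z\leftarrow y\quad(z\text{ low}).$$
For each low parent $j'\neq j$ of $y$, fix an *in-route*, of the form
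$$j\sim j'\to y\qquad\text{or}\qquad j\leftarrow i\to j'\to y\quad(i\text{ low}).$$
No route uses $e$.

Give all edges independent uniform times in $[0,1]$. Call $e$ *cheap* if all edges on one of its routes are earlier than $e$, and *free* otherwise. Call $e$ *bare* if $\alpha_j=\beta_y=1$. We claim that
$$\mathbb P(e\text{ is free})\le\frac12+\frac1{4\alpha_j}+\frac1{4\beta_y}-\frac1{20}\mathbf 1\{e\text{ is not bare}\}. \tag{8}$$

This is trivial for a bare edge. Otherwise, reversing all edges if necessary, assume that $\alpha=\alpha_j\ge\beta=\beta_y$, so that $\alpha\ge2$. Condition on the time $t$ of $e$, and call an edge *early* if its time is less than $t$. We define an event $\mathcal P$ and a *key edge*.

- If some out-route has the form $j\to y'\sim y$, let $\mathcal P$ be the sure event and let $j\to y'$ be the key edge.
- Otherwise, the $\alpha-1$ paths $j\to y'\to z$ are edge-disjoint and use no edge with tail $y$. Let $\mathcal P$ be the event that both edges of one such path are early. Let the key edge be $y\to z$, for the first such path in a fixed order.

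In both cases $\mathbb P(\mathcal P)\ge1-(1-t^2)^{\alpha-1}$. Moreover, $e$ is cheap if $\mathcal P$ holds and the key edge is early.

If $\beta\ge2$, let $\mathcal I$ be the event that all edges of one fixed in-route are early. Then $\mathbb P(\mathcal I)\ge t^3$. These edges have tail $i$ or $j'$, and neither node equals $j$ or $y$. Here $i\neq y$ holds because $e$ is one-way. If $\beta=1$, let $\mathcal I$ be empty.

The times that determine $\mathcal P$, $\mathcal I$ and the choice of key edge do not include the time of any possible key edge. Therefore, given $t$,
$$\mathbb P(e\text{ is cheap})\ge\mathbb P(\mathcal I)+t\,\mathbb P(\mathcal P\setminus\mathcal I)\ge t\,\mathbb P(\mathcal P)+(1-t)\,\mathbb P(\mathcal I).$$
Now
$$\int_0^1t\big(1-(1-t^2)^{\alpha-1}\big)\,dt=\frac12-\frac1{2\alpha},\qquad\int_0^1(1-t)t^3\,dt=\frac1{20}.$$
If $\beta\ge2$, then (8) follows from $\frac1{2\alpha}\le\frac1{4\alpha}+\frac1{4\beta}$. If $\beta=1$, it follows from $\frac1{2\alpha}\le\frac1{4\alpha}+\frac18$. This proves the claim.

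Let $b_3$ of the unknown edges be bare and let $b_2$ be the rest, so that $b=b_1+b_2+b_3$. Put
$$\Lambda=\sum_{j\to y\text{ unknown}}\Big(\frac1{4\alpha_j}+\frac1{4\beta_y}\Big).$$
By (8), we can fix times for which at most $(b_2+b_3)/2+\Lambda-b_2/20$ edges are free.

The times themselves need not be described. At each low node, number its outgoing edges to low nodes, and separately its incoming edges from low nodes. Put the known edges first, in a fixed order. The decoder can then index the unknown edges by tail and outgoing number. For each of them, record whether it is free, and then record the following.

- For a free edge, record its head and its incoming number. This costs at most $M\Delta$, and at most $M$ if the edge is bare.
- For a cheap edge, record its incoming number and a route made of earlier edges. The route is given by its form, the numbers of its edges, and the choice of link if there is one. This costs at most $C\Delta^4$.

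The decoder first places the free edges. It then repeatedly places any cheap edge whose route can be followed along edges already placed. By induction on the times, every edge is eventually placed. Together with (7), the whole description costs at most
$$C^{b+H}\,M^{\,b/2+\Lambda-b_1/400-3b_2/100}. \tag{9}$$

**Step 4: the three bounds.** At each hub, at least half of the outgoing edges are mutual or at least half are one-way. Hence
$$H\le2h+2b_1 .$$
Each node of $D$ contributes at most $1/4$ to $\Lambda$ as a tail, and at most $1/4$ as a head. So $\Lambda\le v/2$, and (9) gives (3).

For (4), split the tails into three groups.

- Tails of degree at most $\ell$ contribute at most $w/4$ to $\Lambda$.
- Tails with $\alpha_j\ge\ell/2$ contribute at most $b/(2\ell)$.
- Every other tail sends more than $\ell/2$ edges to hubs. There are at most $2H/\ell$ of these, and they contribute at most $H/(2\ell)$.

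Heads are treated in the same way. Thus $\Lambda\le w/2+(3b+2h)/\ell$.

There is no cycle component. So, by Lemma 1.1, a bare edge has a tail with a hub offspring or a head with a hub parent. A node is the tail of at most one bare edge and the head of at most one. Hence $b_3\le2H$, and so $b\le5b_1+b_2+4h$. It follows that
$$\frac{b_1}{400}+\frac{3b_2}{100}\ge\frac{b-4h}{5000}.$$
Substituting these bounds in (9) gives (4).

For (5), skip Steps 1 and 2. Run Step 3 with all nodes low and with $\Delta_*$ in place of $\Delta$. Both ends of a one-way edge lie in $D$, so the right side of (8) is at most
$$\frac12+\frac1{22}-\frac1{20}=\frac12-\frac1{220}.\qquad∎$$

## B Counting elementary graphs

In this section and the next, $m$ is as in Theorem 3.1. Define
$$g(N,u)=\binom{\binom N2}{u},\qquad f(k,u)=\frac{n!}{(n-k)!}\,g(n-k,u),\qquad F(k)=f\Big(k,\frac{m-k}2\Big).$$
Let $p_k$ be the proportion of permutations of $k$ points that have no cycle of length one or two. Then
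$$\sum_kp_kz^k=\frac{e^{-z-z^2/2}}{1-z}.$$
So $p_k\to e^{-3/2}$, and $p_k$ is bounded away from zero for $k\ne1,2$. The number of elementary graphs with $m$ edges is
$$Z=\sum_{k\text{ even}}p_kF(k), \tag{10}$$
where $k$ is the number of nodes in cycle components.

The next lemma says that each unused edge is worth a factor of about $\sqrt n$. Put $x=n^{-1/2+\epsilon}$ and $N_0=\lceil n/\log^2n\rceil$.

**Lemma B.1.** *For every integer $s\ge0$,*
$$\sum_{k+2u=m-s}f(k,u)\le n^{3\epsilon}x^sZ .$$
*The terms with $n-k<N_0$ contribute at most $2^{-\delta n/2}x^sZ$.*

*Proof.* Write $s(k,u)=m-k-2u$. First let $k$ be a multiple of four with $N=n-k\ge N_0-4$. For $u<m/2$,
$$\frac{g(N,u+1)}{g(N,u)}=\frac{\binom N2-u}{u+1}\ge\frac{N_0^2}{2m}\ge(2/x)^2 .$$
For $u+1\ge\delta n/2$, the same ratio is at most $n/\delta$. Since $s(k,u)$ is even, these two bounds give
$$f(k,u)\le Cn^{2\epsilon}(x/2)^{s(k,u)}F(k)\qquad\text{whenever }s(k,u)\ge-2 .$$

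Next let $k$ be arbitrary with $n-k\ge N_0$ and $s(k,u)=s$. Let $k'\le k\le k''$ be the nearest multiples of four. Then $s(k'',u)$ is even and at least $-3$, so it is at least $-2$. In this range the second differences of $\log f(\cdot,u)$ are $O(1/N_0+m/N_0^2)=O(1)$, while $s(\cdot,u)$ is affine. So $\log f(\cdot,u)-s(\cdot,u)\log(x/2)$ at $k$ exceeds its maximum over $\{k',k''\}$ by at most a constant. Hence
$$f(k,u)\le Cn^{2\epsilon}(x/2)^s\big(F(k')+F(k'')\big). \tag{11}$$
By (10), these terms add up to at most $Cn^{2\epsilon}(x/2)^sZ$.

Finally let $n-k<N_0$. Then $g(n-k,u)\le4^{-u}g(2N_0,u)$. Applying (11) at $n-2N_0$ gives
$$f(k,u)\le n^{2N_0}4^{-u}f(n-2N_0,u)\le Cn^{2N_0+2\epsilon}\,2^{-(2u+s)}x^sZ .$$
Here $2u+s=m-k\ge\delta n$ and $n^{2N_0}=e^{o(n)}$. There are at most $N_0$ such terms. ∎

## C Proof of Theorem 3.1

Take a $\tau$-normal graph that is not elementary. Let $k$ be the number of nodes in its cycle components. These components can be chosen in at most $n!/(n-k)!$ ways. Remove them, and let $U$, $D$, $v$ and $b$ refer to what remains. Then $3\le v\le b$.

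Put $\gamma=10^{-5}$. Sections C.1 and C.2 show that there are $O(n^{-\epsilon}Z)$ such graphs when $\epsilon$ is small enough. This proves part (a).

### C.1 Many one-way edges

Suppose that $b\ge n^{1-\gamma}$. We apply (4) with $M=m$ and $\Delta=m^{1/200}$. Let $W$ be the set of $w$ nodes of $D$ whose degree in $U$ is at most $\ell$. By (2) with $t=n^{1-\gamma}$, the cycles, $W$ and $D$ can be chosen in at most
$$\frac{n!}{(n-k)!}\binom{n-k}{w}\binom nv\le\frac{n!}{(n-k-w)!}\;n^{-w}\,e^{2b}\,n^{2\gamma b}$$
ways. Split the mutual pairs into three groups.

- Let $u_2$ pairs meet a node whose degree in $U$ exceeds $\Delta/2$. Then $h\le2u_2$, and there are at most $4u_2/\Delta$ such nodes. The nodes can be chosen in at most $e^{u_2}$ ways, and then the pairs in at most $(4en/\Delta)^{u_2}$ ways.
- Let $u_1$ further pairs meet $W$. Then $u_1\le\ell w$, and there are at most $(wn)^{u_1}/u_1!\le e^wn^{u_1}$ choices.
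- For the remaining $u_3$ pairs there are at most $g(n-k-w,u_3)$ choices.

By (4), the number of graphs with these parameters is at most
$$C^{b+u_2}\,n^{2\gamma b}\,f(k+w,u_3)\;n^{-w+u_1+u_2}\,\Delta^{-u_2}\,m^{(b+w)/2-b/10^4+u_2/500}.$$
Apply Lemma B.1 with $s=b-w+2u_1+2u_2$, and use $n\le m\le n^{1+\epsilon}$. The leading powers of $n$ cancel, because
$$-\frac s2-w+u_1+u_2+\frac{b+w}2=0 .$$
What is left is at most
$$Z\,C^{b+u_2}\,n^{-(10^{-4}-2\gamma-O(\epsilon))\,b}\;n^{-(1/200-1/500-O(\epsilon))\,u_2}\le Z\,n^{-b/20000}.$$
The parameters take polynomially many values, and $b\ge n^{1-\gamma}$. So the total is $O(n^{-\epsilon}Z)$.

### C.2 Few one-way edges

Suppose that $b<n^{1-\gamma}$. Let the core have $u_1$ mutual pairs, $a=b+2u_1$ edges, and $r$ nodes outside $D$. By Lemma 1.1,
$$r\le\frac{u_1}2\le\frac{a-v}4 .$$
The same lemma shows that no edge of the core joins two nodes whose degree in the core is one. If there are $n_1$ such nodes, then $2n_1\le a$. Hence
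$$v\le n_1+\frac{a-n_1}2\le\frac{3a}4 .$$

Since $v+r\le a$, the number of choices for the mutual graph of the core, given $D$, is at most
$$\frac{n^r}{r!}\cdot\frac{(va)^{u_1}}{u_1!}\le C^a\,(n/b)^r\,b^{u_1}. \tag{12}$$
The core is $\tau$-normal and has no cycle component. Apply (3) to it with $M=a+M_0$. We have $h\le a$ and $(M/b)^b\le e^M\le C^a$. So there are at most $C^ab^{(b+v)/2}$ choices for the one-way edges.

The edges outside the core and the cycles form an undirected graph on $n-k-v$ nodes. If it has $u_3$ pairs, then
$$(k+v)+2u_3=m-(a-v).$$
The cycles, the set $D$ and this undirected graph can together be chosen in at most $f(k+v,u_3)/v!$ ways. Sum over $k$ by Lemma B.1 with $s=a-v$, and use $1/v!\le e^bb^{-v}$. The number of graphs with given $a,b,v,r$ is then at most
$$Z\,C^a\,n^{O(\epsilon)a}\,(b/n)^{(a-v)/2-r}\le Z\,C^a\,n^{-(\gamma/16-O(\epsilon))\,a}.$$
For each $a$ there are at most $(a+1)^3$ values of $(b,v,r)$. Summing over $a\ge3$ gives $O(n^{-\epsilon}Z)$. This completes the proof of (a).

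### C.3 The number of nodes on cycles

By (a), it suffices to study $k$ under the weights in (10). By Lemma B.1 with $s=0$, the values with $N=n-k<N_0$ are negligible. For $N\ge N_0$ and $u=(m-k)/2$,
$$\frac{g(N-2,u)}{g(N,u)}=\prod_{0\le i<u}\Big(1-\frac{2N-3}{\binom N2-i}\Big)=e^{-4u/N+o(1)},$$
$$\frac{g(N-2,u-1)}{g(N-2,u)}=(1+o(1))\frac{2u}{N^2}.$$
The error in the exponent is $O(u/N^2+u^2/N^3)$. So, uniformly in this range,
$$\frac{F(k+2)}{F(k)}=(1+o(1))\,R(k),\qquad R(k)=(m-k)\exp\Big(-2\,\frac{m-k}{n-k}\Big). \tag{13}$$
The function $R$ is decreasing. With $\rho=\sqrt m\,e^{-m/n}$, we have $R(k)=(1+o(1))\rho^2$ for each fixed $k$.

For (b), pass to a subsequence along which $\rho\to\rho_0\in[0,\infty]$. If $\rho_0<1$, then (13) and dominated convergence give
$$\frac Z{F(0)}\to\sum_{k\text{ even}}p_k\rho_0^k=\frac{e^{-\rho_0^2/2}}2\Big(\frac{e^{-\rho_0}}{1-\rho_0}+\frac{e^{\rho_0}}{1+\rho_0}\Big)=\frac1{\Phi(\rho_0)} .$$
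If $\rho_0\ge1$, then $\liminf F(k)/F(0)\ge1$ for every fixed even $k$. In that case $Z/F(0)\to\infty$. Since $F(0)$ counts the undirected graphs and $\Phi$ is continuous, (b) follows.

For (c), put $Q=\max\{\log n,\,2(m-n)/n\}$ and $N^*=2(m-n)/Q$. Then $N^*$ is the minimum that appears in the theorem, and $N^*/N_0\to\infty$. Uniformly in $k$,
$$\log R(k)=\log n-QN^*/N+o(Q).$$
Fix a small $\eta>0$. Then $R(k)\to0$ uniformly for $N\le(1-\eta)N^*$. Also $R(k)\to\infty$ uniformly for $N\ge(1+\eta)N^*$, a range that is empty unless $Q=\log n$. By (13), $F$ decays geometrically as $N$ moves away from $N^*$ in either range. Hence $|N-N^*|\le2\eta N^*$ with probability tending to one. ∎

**Proof of Corollary 3.1.** For fixed $d$, we have $\log F(k)\le\frac12(m+k)\log n+O(n)$ for every even $k\le n$. Equality holds up to $o(n\log n)$ whenever $n-k\ge N_0$. Take $k=0$ for the undirected graphs. For the total, take $k=n-N_0+O(1)$ and use Theorem 3.1(a). ∎

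## D Proof of Theorem 3.2

Let $G(\mathbf d)$ be the number of simple undirected graphs with degrees $\mathbf d$. Put $m=\sum_jd_j$ and $\lambda=\sum_jd_j(d_j-1)/(2m)$. For even $m$, counting pairings of half-edges gives $G(\mathbf d)\le(m-1)!!/\prod_jd_j!$. McKay (1985) proved that if $m\to\infty$ and $\max_jd_j=o(m^{1/4})$, then
$$G(\mathbf d)=(1+o(1))\,\frac{(m-1)!!}{\prod_jd_j!}\,e^{-\lambda-\lambda^2}.$$

Let $\mathbf d$ be as in the theorem, and let $\mathbf d'\le\mathbf d$ have sum $m-a$, with $a\ge2$ even. We claim that
$$G(\mathbf d')\le C^a\,n^{-a/2+\epsilon a}\,G(\mathbf d). \tag{14}$$
The double factorial decreases by a factor of at least $(m/3)^{a/2}$. The product of factorials changes by a factor of at most $n^{\epsilon a}$. If $a\le m/2$, McKay's formula applies to both sequences, and $\lambda+\lambda^2$ changes by $O(an^{2\epsilon}/m)=O(a)$. If $a>m/2$, use the pairing bound for $\mathbf d'$, and note that $\lambda+\lambda^2=O(n^{2\epsilon})=O(a)$ for $\mathbf d$. This proves (14).

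Now count the $\tau$-normal graphs with degrees $\mathbf d$ and $b\ge1$ one-way edges. They have no cycle components.

Suppose first that $b\ge n^{1-\gamma}$. By (2), the set $D$ and its one-way degrees can be chosen in at most $C^bn^{\gamma b}$ ways. Choose $U$ by (14) with $a=b$, and then the one-way edges by (5) with $M=m$ and $\Delta_*=n^\epsilon$. The number of graphs with this value of $b$ is at most
$$G(\mathbf d)\,C^b\,n^{-(1/220-\gamma-O(\epsilon))\,b}.$$

Suppose next that $b<n^{1-\gamma}$, and use the notation of Section C.2. There are at most $e^b(n/b)^v$ choices for $D$. The mutual graph of the core is counted by (12). By (5) with $M=a+M_0$, there are at most $C^an^{4\epsilon b}b^{b/2}$ choices for the one-way edges. The rest of the graph is undirected, and its degrees are determined by the core, so it is counted by (14). The number of graphs with given $a,b,v,r$ is therefore at most
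$$G(\mathbf d)\,C^a\,n^{O(\epsilon)a}\,(b/n)^{a/2-v-r}.$$
Here $v\le a/11$ and $r\le a/4$, so the last factor is at most $n^{-\gamma a/7}$.

For small $\epsilon$, summing both bounds over their parameters gives $O(n^{-\epsilon})\,G(\mathbf d)$. ∎
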